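# The Critical Degree of Present Bias in Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Fomin, Fraigniaud and Golovach (2021), an agent builds a solution one element at a time and multiplies all future gains by a factor β. For general maximization problems, overestimation (β > 1) can make the cost ratio arbitrarily large. We ask whether a fixed task can tolerate mild overestimation and fail under a stronger one. We show that the classical packing problems do, and we determine their worst-case cost ratio exactly for every β. For maximum-weight matching, it is 2/(1+β) for β ≤ 1, it is 1/(4−3β) for 1 ≤ β < 4/3, and it is unbounded for β ≥ 4/3. We obtain exact formulas as well for k-dimensional matching, k-set packing, k-matroid intersection and k-extendible systems, whose common critical degree is 1 + (1+o(1))/(k ln k).

## 1 Introduction

An agent who weighs the present differently from the future keeps revising its plans. Akerlof [1] modeled this with one parameter, the *degree of present bias* $\beta$, and Kleinberg and Oren [6] turned his model into a walk in a task graph. Fomin, Fraigniaud and Golovach [4] let the agent solve an optimization problem instead, so that one can ask which tasks are vulnerable to the bias. In their maximization scenario, the agent repeatedly picks an element maximizing its weight plus $\beta$ times the weight of the best completion. The *cost ratio* is the optimum divided by the weight the agent collects.

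They prove that this ratio is at most $1/\beta$ for $\beta<1$ and $O(\mathrm{opt}/\log \mathrm{opt})$ for $\beta>1$. They also give independent set instances on which it is exponential in the number of steps. An overestimating agent always saves the valuable elements for later, and each cheap element it takes destroys part of what it is saving.

This already happens for matching. Take a clique on $u_1,\dots,u_n$ with edges of weight $2n$, and attach a pendant edge of weight 1 to each $u_i$. Add a vertex $s$, edges $su_i$ of weight $3n$, and a pendant edge of weight $2n$ at $s$. When $s$ and $m$ of the $u_i$ remain, the best matching weighs $(m+2)n$. An edge of weight 1 is therefore valued at $1+\beta(m+1)n$, and any other edge at no more than $2n+\beta mn$. For $\beta\ge2$ the agent takes all edges of weight 1, and the cost ratio is $(n+2)/3$.

This example needs a strong bias. In contrast, Akerlof's procrastination example can be adapted to any $\beta<1$. This suggests the following question.

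**Question 1.** *Can a task have a critical degree of bias, strictly larger than 1, below which its cost ratio is bounded and above which it is not? If matching has one, what is it?*

### 1.1 Our Results

We answer Question 1 for the $k$-extendible systems of Mestre [9]. They include $k$-dimensional matching, packing of sets of size at most $k$, and the intersection of $k$ matroids. For $k\ge 2$, let

$$c_k=k\cdot\inf_{r>1}\frac{(r+k-1)\ln r}{r-1},\qquad \beta_k=\frac{c_k}{c_k-1}.$$

Our results are collected in Table 1.

| | all maximization problems [4] | matching ($k=2$) | $k$-extendible systems |
|---|---|---|---|
| $\beta\le1$ | at most $\dfrac1\beta$ | $\dfrac{2}{1+\beta}$ | $\dfrac{k}{1+(k-1)\beta}$ [Thm 1] |
| $1<\beta<\beta_k$ | $O(\mathrm{opt}/\log\mathrm{opt})$ | $\dfrac1{4-3\beta}$ | $\dfrac1{c_k-(c_k-1)\beta}$ [Thms 2, 3] |
| $\beta\ge\beta_k$ | $O(\mathrm{opt}/\log\mathrm{opt})$ | $\infty$ | $\infty$ [Thm 3] |

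*Table 1: The last two columns give the exact supremum of the cost ratio.*

**The critical degree.** We have $c_2=4$, so $\beta_2=4/3$. Numerically, $\beta_3\approx1.138$ and $\beta_4\approx1.084$. Letting $r\to1$ gives $c_k\le k^2$. Treating $r\le k$ and $r\ge k$ separately gives $c_k\ge k\ln k$, and the choice $r=k\ln k$ shows that $c_k=(1+o(1))k\ln k$.

**The worst instances.** The upper bounds hold for all $k$-extendible systems. The lower bounds hold already for $k$-dimensional matching, however ties are broken. Every class in between thus has the same cost ratio. In particular, $4/3$ is the critical degree of bipartite matching, general matching, $b$-matching and matroid intersection.

### 1.2 Related Work

The closest work is [4], which contains the only earlier bounds we know of for overestimating agents on these tasks. Its conclusion lists maximum matching among the problems left to study. The bound $1/\beta$ for $\beta<1$ also appears, for task graphs, in the work of Kleinberg, Oren and Raghavan [7]. The same authors found a transition for agents who misjudge their own bias. It occurs where the misjudgment changes sign, whereas ours lies strictly inside the range of overestimation and depends on the task.

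Several of our tools come from elsewhere. Feldman and Haba [3], building on Crouch and Stubbs [2], merge solutions from geometrically spaced weight classes in $k$-extendible systems. Our Lemma 2 is an argument of that kind, with a random shift of the scales as in [8]. For $k\ge3$, the number $c_k/k$ is the constant that Vovk and Wang [10] obtained for combining $k$ p-values by their harmonic mean. Our Lemma 3 is the known extremal coupling for that problem, which rests on a theorem of Wang and Wang [11]. Finally, Lemma 5 uses a divisibility obstruction of the type familiar from hypergraph matching [5].

## 2 Bounded cost ratio below the critical degree

### 2.1 Model and Definitions

An instance consists of a finite ground set with positive weights $\omega$, and a family of *feasible* sets closed under taking subsets. We write $f(S)=\sum_{x\in S}f(x)$ for any function $f$. Our constructions use rational weights, which can be scaled to integers.

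The instance is *$k$-extendible* if, whenever $A\subseteq B$, $x\notin B$, and both $B$ and $A\cup\{x\}$ are feasible, $B\cup\{x\}$ can be made feasible by deleting at most $k$ elements of $B\setminus A$. In *$k$-dimensional matching*, the elements are the edges of a $k$-partite $k$-uniform hypergraph, and the feasible sets are its matchings.

**Biased planning.** For a feasible set $A$, let $\mathrm{opt}(A)$ be the largest weight of a set $S$, disjoint from $A$, with $A\cup S$ feasible. Put $\mathrm{opt}=\mathrm{opt}(\varnothing)$. The agent starts from $A=\varnothing$. As long as possible, it adds an element $x$ that keeps $A$ feasible and maximizes

$$\omega(x)+\beta\cdot\mathrm{opt}(A\cup\{x\}).$$

We denote the weight of its final solution by $\mathrm{alg}$, so the cost ratio is $\mathrm{opt}/\mathrm{alg}$.

**Remark.** This is the rule used in the proofs of Theorems 5 and 6 of [4]. The introduction of [4] instead lets the agent execute the heaviest element of its plan. The two rules agree for $\beta\le1$. For $\beta>1$, the heaviest-first rule has cost ratio at most $\beta$ on every instance. Indeed, its best biased value starts at $\mathrm{opt}$ or more, ends at 0, and drops by at most $\beta\,\omega(x)$ when $x$ is executed.

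**Lemma 1.** *In a $k$-extendible instance, let $X$ and $Y$ be disjoint from $A$, with $A\cup X$ and $A\cup Y$ feasible. Then there is $Y'\subseteq Y\setminus X$ such that $|Y'|\ge|Y|-k|X|$ and $A\cup X\cup Y'$ is feasible.*

*Proof.* Move the elements of $X$ into $A$ one at a time. If the element lies in what remains of $Y$, remove it from $Y$. Otherwise, extendibility restores feasibility by removing at most $k$ elements of $Y$. ∎

In the rest of this section, the agent picks $x_1,\dots,x_n$ in this order. We put $f_t=\mathrm{opt}(\{x_1,\dots,x_{t-1}\})$, and $O_t$ is a completion of weight $f_t$. Thus $f_1=\mathrm{opt}$ and $f_{n+1}=0$. By the choice of $x_t$,

$$\omega(x_t)+\beta f_{t+1}\ \ge\ \omega(x)+\beta\,(f_t-\omega(x))\qquad\text{for all }x\in O_t.\tag{1}$$

### 2.2 Underestimation

**Theorem 1.** *For $0<\beta\le1$, the cost ratio of a $k$-extendible instance is at most $k/(1+(k-1)\beta)$. This is tight for $k$-dimensional matching.*

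*Proof.* Let $x$ be the heaviest element of $O_t$. Lemma 1 with $X=\{x_t\}$ and $Y=O_t$ gives $f_t-f_{t+1}\le k\,\omega(x)$. By (1),

$$\omega(x_t)\ge\beta(f_t-f_{t+1})+(1-\beta)\,\omega(x)\ge\Big(\beta+\frac{1-\beta}k\Big)(f_t-f_{t+1}).$$

Summing over $t$ proves the bound. For tightness when $\beta<1$, take $k$ disjoint edges of weight 1, and one edge meeting all of them with weight slightly above $1+(k-1)\beta$. The agent picks the latter. ∎

### 2.3 Overestimation

When $\beta>1$, inequality (1) is strongest for the lightest element of $O_t$. To bound these elements, let $\nu_j$ be the largest value of $\min_{x\in S}\omega(x)$ over feasible sets $S$ of size $j$. Put $\nu_j=0$ if there is no such set.

**Lemma 2.** *In a $k$-extendible instance, $\sum_{j\ge1}\nu_j\le\frac{c_k}{k}\,\mathrm{opt}$.*

*Proof.* Write $\nu(a)=\nu_{\lceil a\rceil}$ for real $a>0$. Fix $r>1$ and $\xi\in[0,1)$. For $i\in\mathbb Z$, let $a_i=r^{i+\xi}$ and $n_i=\frac{r}{r+k-1}a_i$. Then

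$$a_i-kn_{i-1}=n_i-n_{i-1}=\frac{r-1}{r+k-1}\,a_i .$$

We grow a random feasible set $S$, starting from $\varnothing$. We process $i=i_0,i_0+1,\dots$ while $\nu(a_i)>0$, and maintain $\mathbb E|S|\le n_{i-1}$ before step $i$.

At step $i$, take a feasible set $Y$ of $\lceil a_i\rceil$ elements, each of weight at least $\nu(a_i)$. Lemma 1 gives $Y'\subseteq Y\setminus S$ such that $S\cup Y'$ is feasible and $\mathbb E|Y'|\ge n_i-n_{i-1}$. Using an independent coin, add $Y'$ to $S$ with probability $(n_i-n_{i-1})/\mathbb E|Y'|$. This maintains the invariant and adds expected weight at least $(n_i-n_{i-1})\nu(a_i)$. Letting $i_0\to-\infty$, we get

$$\mathrm{opt}\ge\frac{r-1}{r+k-1}\sum_{i\in\mathbb Z}r^{i+\xi}\,\nu(r^{i+\xi}).$$

The average of this sum over $\xi$ is $\frac1{\ln r}\int_0^\infty\nu(a)\,da=\frac1{\ln r}\sum_j\nu_j$. Optimizing over $r$ completes the proof. ∎

**Theorem 2.** *For $1<\beta<\beta_k$, the cost ratio of a $k$-extendible instance is at most $1/(c_k-(c_k-1)\beta)$.*

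*Proof.* Let $\mu_t$ be the smallest weight in $O_t$. Summing (1) over $t$ gives

$$\mathrm{alg}\ge\beta\cdot\mathrm{opt}-(\beta-1)\sum_{t=1}^n\mu_t .$$

Apply Lemma 1 with $A=\{x_1,\dots,x_{t-1}\}$, $X=O_t$ and $Y=\{x_t,\dots,x_n\}$. Weights are positive, so $A\cup O_t$ is maximal and $Y'=\varnothing$. Hence $|O_t|\ge(n-t+1)/k$, and so $\mu_t\le\nu_{\lceil (n-t+1)/k\rceil}$. By Lemma 2,

$$\sum_t\mu_t\le k\sum_j\nu_j\le c_k\cdot\mathrm{opt}.$$

Therefore $\mathrm{alg}\ge(\beta-(\beta-1)c_k)\,\mathrm{opt}=(c_k-(c_k-1)\beta)\,\mathrm{opt}$. ∎

**Remark.** For every $\beta>1$, the cost ratio is polynomial in the number $n$ of steps. Put $\gamma=1-1/\beta$. Since $\mu_t\le f_t/|O_t|$, inequality (1) gives $(1-\gamma/|O_t|)f_t\le f_{t+1}+\omega(x_t)$. The ratio is thus at most $\prod_{j\le n}(1-\gamma/j)^{-k}=O(n^{k\gamma})$. So the exponential behavior found in [4] cannot occur for fixed $k$.

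## 3 Worst-case planning for matching problems

This section proves the converse of Theorem 2.

**Theorem 3.** *Let $k\ge2$ and $\beta>1$. Let $\theta\in(0,1)$ be rational with $\theta>c_k-(c_k-1)\beta$, and let $\varepsilon>0$. There is an instance of $k$-dimensional matching on which every run of the agent has $\mathrm{alg}\le(\theta+\varepsilon)\,\mathrm{opt}$.*

For $\beta\ge\beta_k$, the number $\theta$ can be arbitrarily small, so the cost ratio is unbounded.

Here is the idea for $k=2$. The $i$-th vertex on each side has *price* $1/i$, and an edge weighs about the total price of its ends. Each vertex also has a pendant edge, its *bait*, worth $\theta$ times its price. When the first $m$ vertices remain on each side, matching $i$ to $m+1-i$ uses only edges of weight at least $4/(m+1)$. The agent would rather postpone such edges and take the bait of vertex $m$.

There are two obstacles. Other optimal matchings contain light edges, which the agent would take. Moreover, removing one vertex leaves no perfect matching. Section 3.1 makes light edges slightly suboptimal, and Section 3.2 forces them to occur in large numbers or not at all. Section 3.3 deals with the leftover vertices.

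### 3.1 A Chain of Heavy Matchings

We use the following theorem of Wang and Wang [11]. *If a distribution has a decreasing density on a bounded interval $[A,B]$ and mean at least $A+(B-A)/k$, then there are $k$ random variables with this distribution whose sum is constant.* It is needed only for $k\ge3$.

**Lemma 3.** *There are random variables $U_1,\dots,U_k$, each uniform on $(0,1)$, such that $\sum_a1/U_a\ge c_k$ almost surely.*

*Proof.* For $k=2$, take $U_2=1-U_1$. For $k\ge3$, consider $F(r)=k\ln r-(r-1)(r+k-1)/r$. We have $F(1)=0$, $F'(r)=-(r-1)(r-k+1)/r^2$, and $F(r)\to-\infty$. So $F$ has a root $r>k-1$. Put $u=1/(r+k-1)$. Then $ru=1-(k-1)u$, and $F(r)=0$ gives

$$s:=\frac1u+\frac{k-1}{ru}=\frac{k\ln r}{(r-1)u}\ge c_k .$$

If $U$ is uniform on $[u,ru]$, then $1/U$ has a decreasing density on $[A,B]=[1/(ru),1/u]$. Its mean is $s/k=A+(B-A)/k$. Hence there are $k$ variables uniform on $[u,ru]$ whose reciprocals sum to $s$. Use them with probability $1-ku$.

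With the remaining probability $ku$, draw $x$ uniformly from $(0,u)$. Give the value $x$ to one uniformly chosen coordinate, and $1-(k-1)x$ to the others. The sum of reciprocals is $1/x+(k-1)/(1-(k-1)x)$. It decreases on $(0,u]$ because $u\le1/(2k-2)$, so it is at least $s$. In this mixture every coordinate is uniform on $(0,1)$. ∎

The hypothesis of Theorem 3 says that $(\beta-1)c_k>\beta-\theta$. Choose an integer $L_0$ so large that $c'=c_kL_0/(L_0+c_k)$ satisfies

$$(\beta-1)\,c'>\beta-\theta.\tag{2}$$

Then choose $L>L_0$ with $H_{L_0}/H_L<\varepsilon/2$, where $H_m$ is the $m$-th harmonic number.

For an integer $D$, let $V$ be a set with $k$ parts, each containing $D$ vertices of every *level* $i\in\{1,\dots,L\}$. A vertex $v$ of level $i$ has *price* $y(v)=1/i$. Let $\mathcal E$ consist of all sets with one vertex in each part. A set of edges is *connected* if its intersection graph is.

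**Lemma 4.** *For some $D$, there are a function $\psi\colon\mathcal E\to\mathbb Q_{>0}$, functions $z_1,\dots,z_J\colon V\to\mathbb Q$, and a chain $V=V_1\supsetneq\dots\supsetneq V_{J+1}$ ending in the set of vertices of level at most $L_0$, such that for every $j\le J$:*

1. *All vertices of $T_j=V_j\setminus V_{j+1}$ have the same price $y_j$, which is the smallest price in $V_j$. The function $z_j$ is constant on $T_j$.*
2. *Every $e\in\mathcal E$ has $\rho_j(e):=\psi(e)-z_j(e)\ge0$. If $\rho_j(e)=0$, in which case we call $e$ $j$-tight, then $y(e)\ge c'y_j$.*
3. *The sets $V_j$ and $V_{j+1}$ have perfect matchings $M_j$ and $M'_j$ of $j$-tight edges such that $M_j\triangle M_j'$ is connected.*

*Proof.* A *pattern* is a tuple $\pi\in\{1,\dots,L\}^k$, and its price is $\sum_a1/\pi_a$. List the patterns by non-increasing price. Give the $i$-th one the cost $\psi(\pi)=K^i$, for a large integer $K$ fixed below. An edge gets the cost of its tuple of levels. For real $\tau\in[L_0,L]$, consider the linear program

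$$\min\sum_\pi\psi(\pi)x_\pi\quad\text{subject to}\quad x\ge0,\quad\sum_{\pi:\,\pi_a=i}x_\pi=\big|(i-1,i]\cap(0,\tau]\big|\ \text{ for all }a,i,$$

where $|\cdot|$ denotes length. Call a pattern *light* if its price is below $c_k/(\tau+c_k)$.

First, some feasible solution uses no light pattern. With the variables of Lemma 3, take

$$x'_\pi=\tau\cdot\Pr\big[\lceil\tau U_a\rceil=\pi_a\text{ for all }a\big].$$

The resulting pattern has price at least $\sum_a1/(\tau U_a+1)$. If some $U_a\le1/c_k$, that term alone is at least $c_k/(\tau+c_k)$. Otherwise $\tau U_a+1\le(\tau+c_k)U_a$ for all $a$, and Lemma 3 gives the same bound.

Next, no optimal solution uses a light pattern. The kernel of the constraint matrix has, up to scaling, finitely many nonzero vectors of minimal support. Choose $K$ so large that the cost of each has the sign of its last nonzero entry. This choice does not depend on $\tau$. Suppose a feasible $x$ uses a light pattern. Decompose $x'-x$ into kernel vectors of minimal support that agree with it in sign. One of them, $g$, is negative on some light pattern and nonpositive on all of them. Light patterns come last in the list, so $x+g$ is feasible and cheaper than $x$.

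The optimal value is piecewise linear in $\tau$, with rational breakpoints. Cut $[L_0,L]$ at all integers and breakpoints. Choose $D$ so that, at every cut point $\tau$, some optimal solution $x$ has $Dx$ integral. Then $Dx$ describes a perfect matching of the set $V(\tau)$ formed by the first $D\tau$ vertices of each part, ordered by level.

Consider a piece $[\tau',\tau]\subseteq[m-1,m]$. By strict complementarity, its midpoint has a rational optimal dual solution $z$ with positive slack on every pattern that is light there. So patterns with zero slack have price at least $c_k/(m+c_k)\ge c'/m$. The dual objective of $z$ is linear on the piece, never exceeds the optimal value, and equals it at the midpoint. Hence $z$ is optimal at both ends.

View $z$ as a function on $V$. Adding a constant on each part, with constants summing to zero, changes no slack. So we may assume that $z$ is constant on level $m$.

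By complementary slackness, the perfect matchings $M$ of $V(\tau)$ and $M'$ of $V(\tau')$ use only edges of zero slack. Take, one at a time, the components of $M\triangle M'$ that meet $V(\tau)\setminus V(\tau')$, and replace their $M$-edges by their $M'$-edges. Each replacement uncovers exactly the vertices of $V(\tau)\setminus V(\tau')$ in that component. It defines one step $j$ of the chain, with $z_j=z$, and with $M_j$ and $M'_j$ the matchings before and after it. Going through the pieces from $L$ down to $L_0$ gives the whole chain. ∎

Call a set *balanced* if it has equally many vertices in each part. By Lemma 4(3), every $T_j$ is balanced. Let $Q=\max_j|T_j|$. If $k=2$, then each $M_j\triangle M'_j$ is a path, so $Q=2$.

### 3.2 Making the Chain Rigid

Let $p>k$ be a prime. Let $\Gamma=\mathbb Z_p^{\mathcal E}$, with unit vectors $\sigma_e$ for $e\in\mathcal E$. We define a hypergraph $\mathcal X$ on $V\times\Gamma$, calling the second coordinate of a vertex its *label*. The edges of $\mathcal X$ are the *lifts* of the edges $e\in\mathcal E$, that is, the sets

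$$\{(v,g_v):v\in e\}\quad\text{with}\quad\sum_{v\in e}g_v=\sigma_e .$$

Parts, prices, the functions $\psi,z_j,\rho_j$, and tightness are inherited from $V$ and $\mathcal E$.

Put $F_j=M_j\cup M'_j$. The connectivity of $M_j\triangle M_j'$ gives the following property.

> (∗) Suppose that numbers $n_e\in\mathbb Z_p$, for $e\in F_j$, satisfy $\sum_{e\ni v}n_e=0$ at every $v\in V_{j+1}$. Then, for some $n$, they equal $n$ on $M_j\setminus M'_j$, equal $-n$ on $M'_j\setminus M_j$, and vanish on $M_j\cap M'_j$.

A vertex of $T_j$ lies in exactly one edge of $F_j$, and this edge is in $M_j\setminus M_j'$. So (∗) shows that the incidence vectors of the edges of $F_j$ are linearly independent over $\mathbb Z_p$. Solving coordinate by coordinate, we obtain a map

$$\ell_j\colon V_j\to\operatorname{span}\{\sigma_e:e\in F_j\}\quad\text{with}\quad\sum_{v\in e}\ell_j(v)=\sigma_e\ \text{ for all }e\in F_j.$$

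Let $\alpha(v)=1-k$ on one part and $\alpha(v)=1$ on the others, so that $\alpha$ sums to zero on balanced sets. For $g\in\Gamma$ and $v\in V_j$, define

$$\varphi_{j,g}(v)=\big(v,\ \ell_j(v)+\alpha(v)g\big).$$

Since $\alpha(v)\ne0$ in $\mathbb Z_p$, the sets $\varphi_{j,g}(V_j)$ for $g\in\Gamma$ partition $V_j\times\Gamma$. Each $\varphi_{j,g}$ maps every edge of $F_j$ to one of its lifts.

The sets $\varphi_{j,g}(T_j)$ are the *blocks of phase $j$*. List all $W=J|\Gamma|$ blocks by non-decreasing phase as $B_1,\dots,B_W$. Let $X_b$ be the set of vertices of $\mathcal X$ outside $B_1\cup\dots\cup B_b$.

**Lemma 5.** *Let $B_b$ be a block of phase $j$.*

1. *Both $X_{b-1}$ and $X_b$ have perfect matchings of $j$-tight edges.*
2. *Let $B\subseteq B_b$, and let $N$ be any perfect matching of $X_b\cup B$ in $\mathcal X$. Then $B=\varnothing$ or $B=B_b$, and the number of edges of $N$ that are not $j$-tight is divisible by $p$.*

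*Proof.* Both $X_{b-1}$ and $X_b$ have the form $\bigcup_g\varphi_{j,g}(Z_g)$ with each $Z_g\in\{V_j,V_{j+1}\}$. The images of $M_j$ and $M_j'$ give the first statement.

The set $X_b\cup B$ has the same form, except that one $Z_g$ may lie strictly between $V_{j+1}$ and $V_j$. Since $X_b\cup B$ has a perfect matching, this $Z_g$ is balanced too. The labels of $X_b\cup B$ therefore sum to $\sum_g\ell_j(Z_g)$, which lies in the span of $\{\sigma_e:e\in F_j\}$.

These labels also sum to $\sum_en_e\sigma_e$, where $n_e$ is the number of lifts of $e$ in $N$. Hence $p$ divides $n_e$ for every $e\notin F_j$, and in particular for every $e$ that is not $j$-tight.

Each $v\in V_{j+1}$ has $|\Gamma|\equiv0\pmod p$ copies in $X_b\cup B$, so (∗) applies. It follows that all vertices of $T_j$ have the same number of copies in $X_b\cup B$, modulo $p$. They have equally many copies in $X_b$, and each has zero or one in $B$. So $B$ is empty or equals $B_b$. ∎

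### 3.3 The Instance

Let $\kappa>0$ be a sufficiently small rational, and put $\delta=\kappa^2$. Choose a prime $p>\max\{k,\delta^{-2}\}$, which determines $\mathcal X$ and $W$. Put

$$\lambda=\delta/W,\qquad\eta=\delta\lambda,\qquad R=\lceil\eta^{-2}\rceil .$$

Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k,\beta,\theta$ and the objects of Lemma 4, but not on $\kappa$.

**Vertices.** Index the parts by $\mathbb Z_k$. Take $R$ disjoint copies of $\mathcal X$, whose vertices we call *main* vertices. For $t=(b-1)R+a$ with $1\le a\le R$, *batch $t$* is the block $B_b$ in copy $a$. Let $q_t$ be its size. As batches are balanced, we can name its vertices $u_{t,0},\dots,u_{t,q_t-1}$ with $u_{t,i}$ in part $i$. The vertex $u_{t,0}$ is the *leader* of the batch.

Put $q_t=k$ for $WR<t\le WR+Q$. Add a vertex $v_{t,i}$ in part $i$ for all $1\le t\le WR+Q$ and $1\le i\le q_t$. Finally, add *slots* $s_1,\dots,s_{Q-1}$, with $s_i$ in part $i+1$.

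**Edges.** Let $h_t=k^2+\eta\,(WR+Q-t)$, and let $\hat y_j$ be the common value of $y-\delta z_j$ on $T_j$. In the following table, $B_b$ is the block of batch $t$ and $j$ is its phase. The symbol $[i=0]$ is 1 for $i=0$ and 0 otherwise.

| type | edge | weight |
|---|---|---|
| regular | an edge $e$ of a copy of $\mathcal X$ | $y(e)-\delta\psi(e)$ |
| bait | $\{u_{t,i},v_{t,i+1}\}$, for $0\le i<q_t$ | $\theta y_j-\kappa j-\lambda(2b+[i=0])$ |
| absorbing | $\{s_i,u_{t,i}\}$, for $1\le i<q_t$ | $h_t+\hat y_j$ |
| resting | $\{s_i,v_{t,i'}\}$, for $i'\equiv i \pmod k$ | $h_t$ |

Absorbing and resting edges are *slot edges of time $t$*. Note that no leader can be absorbed. Every edge of the last three types joins two distinct parts, and we pad it with $k-2$ private vertices. For small $\kappa$ all weights are positive, so this is an instance of $k$-dimensional matching.

**Lemma 6.** *The agent begins by picking all baits, batch after batch, starting each batch with the bait of its leader.*

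*Proof.* Suppose that the agent has followed this order so far. Let $t\le WR$ be the first unfinished batch, let $B_b$ be its block, and let $j$ be its phase. A batch is *touched* if one of its baits has been picked. The *front batch* of a copy is its first unfinished batch, if it has one.

The copy containing batch $t$ is the *current* copy. In every other copy, the remaining main vertices form $X_{b-1}$ or $X_b$, and the front batch is untouched. All remaining slot edges have time at least $t$.

Put $P(u)=y(u)-\delta z_j(u)$ for main vertices, $P(s_i)=h_t$ for slots, and $P=0$ elsewhere. For a matching $N$ of the remaining hypergraph, let $\mathrm{loss}(N)$ be the total of $P$ over all remaining vertices, minus $\omega(N)$. The agent picks the edge $e$ of a pair $(e,N)$, with $e\in N$, that minimizes

$$\mathrm{score}(e,N)=\beta\cdot\mathrm{loss}(N)+(\beta-1)\,\omega(e).$$

The loss is a sum of terms: $P(v)$ for each uncovered vertex $v$, and $P(e')-\omega(e')$ for each $e'\in N$. Call a main vertex *wasted* if it is uncovered or covered by a bait. The terms are as follows.

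- A wasted vertex contributes at least $(1-\theta)y_j-O(\delta)>0$.
- Any other uncovered vertex contributes a nonnegative amount.
- A regular edge $e'$ contributes $\delta\rho_j(e')\ge0$.
- A slot edge of time $t'$ contributes $\eta(t'-t)$. If it absorbs a vertex of a phase later than $j$, it contributes a further $\pm O(\delta)$.

There are fewer than $Q$ slot edges in $N$, so the negative terms total $O(\delta)$ in absolute value.

We first exhibit a good pair. Let $e_0$ be the bait of the leader of batch $t$ if that batch is untouched, and any remaining bait of batch $t$ otherwise. Absorb the other remaining vertices of batch $t$. Give every unused slot $s_i$ a resting edge of time $t+i$. Cover the rest of each copy by $j$-tight edges, using Lemma 5(1). This shows that a minimizing pair $(e,N)$ satisfies

$$\mathrm{score}(e,N)\le\beta\hat y_j-\omega(e_0)+\beta Q^2\eta=(\beta-\theta)y_j+\kappa j+O(\delta).\tag{3}$$

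**Claim 3.1.** *The edge $e$ is neither a slot edge nor a $j$-tight regular edge. No vertex is wasted, except the main vertex of $e$ if $e$ is a bait. Only vertices of front batches are absorbed.*

Slot edges and $j$-tight regular edges weigh at least $c'y_j-O(\delta)$. Picking one gives score at least $(\beta-1)c'y_j-O(\delta)$, contrary to (2) and (3).

If $e$ is regular, then $\omega(e)\ge y_j$. A wasted vertex would then give score at least

$$\beta(1-\theta)y_j+(\beta-1)y_j-O(\delta)=(\beta-\theta)y_j+(\beta-1)(1-\theta)y_j-O(\delta),$$

contrary to (3). If $e$ is the bait of $u$, then $e$ contributes $\beta P(u)-\omega(e)\ge(\beta-\theta)y_j-O(\delta)$ to the score. A second wasted vertex would add $\Omega(1)$, again contrary to (3).

A slot edge of time at least $t+R$ would give loss at least $1/\eta-O(\delta)$, which is too large. The batches with times in $[t,t+R)$ are exactly the front batches. This proves the claim.

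**Claim 3.2.** *In a copy with no wasted vertex, all regular edges of $N$ are $j$-tight. If moreover its front batch is untouched, none of its vertices is absorbed.*

Suppose the front batch is an untouched block $B_{b'}$, so $b'\in\{b,b+1\}$. By Claim 3.1, the regular edges of $N$ in this copy perfectly match $X_{b'}\cup B$ for some $B\subseteq B_{b'}$. The set $B$ contains the leader, so $B=B_{b'}$ by Lemma 5(2). Thus nothing is absorbed.

Consequently, in every copy with no wasted vertex, the regular edges perfectly match $X_b\cup B$ for some $B\subseteq B_b$. If one of them is not $j$-tight, then at least $p$ of them are not, by Lemma 5(2). The loss is then $\Omega(\delta p)=\Omega(1/\delta)$, contrary to (3). This proves the claim.

The two claims show that $e$ is a bait. Let $u=u_{t',i}$ be its main vertex, lying in block $B_{b'}$ of phase $j'$, where $b'\ge b$ and $j'\ge j$. The score is at least $(\beta-\theta)y_{j'}+\kappa j'-O(\delta)$. Since $y_{j'}\ge y_j$ and $\delta=\kappa^2$, inequality (3) forces $j'=j$.

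By Claim 3.2, vertices are absorbed only in the current copy and in the copy of $u$. The front batches of both have phase $j$. Hence all terms of the loss are nonnegative, and the score is at least $\beta\hat y_j-\omega(e)$. By (3),

$$\omega(e)\ge\omega(e_0)-\beta Q^2\eta>\omega(e_0)-\lambda .$$

Comparing the weights of the two baits gives $b'=b$, and also $i\neq0$ if batch $t$ is touched. In particular, $t'$ is a front batch.

Suppose batch $t'$ is untouched. The regular edges in its copy perfectly match $X_b\cup B$ for some $B\subseteq B_b\setminus\{u\}$, so $B=\varnothing$ by Lemma 5(2). All other vertices of batch $t'$ are then absorbed, and so $u$ is its leader.

If batch $t$ is touched, then $i\ne0$. So batch $t'$ is touched as well, which means $t'=t$, as required.

If batch $t$ is untouched, then so is batch $t'$. Hence $u$ is its leader, and $\omega(e)=\omega(e_0)$. With $q=q_t=q_{t'}$, the slots $s_1,\dots,s_{q-1}$ absorb the rest of batch $t'$, and nothing else is absorbed. Assume $t'>t$, and form a matching $N'$ from:

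- the bait $e_0$ and the $q-1$ absorbing edges of batch $t$;
- $j$-tight perfect matchings of the rest of each copy;
- the resting edges of $N$, except that an edge at $v_{t,1}$, if there is one, is moved to $v_{t',1}$.

The absorbing edges reduce the loss by $(q-1)\eta(t'-t)$, and a moved edge raises it by $\eta(t'-t)$. If $q=2$, then $k=2$ and $Q=2$, so $N$ has no resting edge to move. In every case $(e_0,N')$ has a smaller score than $(e,N)$, a contradiction. Thus $t'=t$. ∎

*Proof of Theorem 3.* Let $Y=kD|\Gamma|R\,H_L$ be the total price of the main vertices. They have a perfect matching of regular edges, so $\mathrm{opt}\ge(1-O(\delta))Y$.

By Lemma 6, the agent first picks all baits, whose total weight is at most $\theta Y$. Only main vertices of level at most $L_0$ then remain, so regular edges add at most $(H_{L_0}/H_L)Y<\varepsilon Y/2$. The remaining slot edges have time greater than $WR$, and add $O(1)$. Hence

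$$\mathrm{alg}\le(\theta+\varepsilon/2)\,Y+O(1).$$

As $\kappa\to0$, we have $\delta\to0$ and $Y\to\infty$, and the theorem follows. ∎

## 4 Conclusion

Whether a task withstands a biased agent can depend on the strength of the bias as well as on its direction. Matching keeps a constant fraction of the optimum exactly when the future is overvalued by less than one third. For $k$ simultaneous matroid constraints, this tolerance shrinks to about $1/(k\ln k)$.

We have not determined how fast the cost ratio grows at and above the critical degree. For matching it is $O(n^{2-2/\beta})$ in the number $n$ of steps, and the example in the introduction gives $\Omega(n)$ for $\beta\ge2$. The instances of Theorem 3 are very large, so the growth rate for $4/3\le\beta<2$ is wide open. It would also be interesting to find the critical degree of matching on restricted graphs, such as trees or planar graphs.
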